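# One Inequality Shows That Positive-Pair Eigenfunctions Are Minimax Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning is closely tied to the eigenfunctions of a Markov chain on augmented views. Johnson, El Hanchi and Maddison proved that the leading eigenfunctions are optimal in two minimax senses: their linear predictors are the most view-invariant, and they best approximate the approximately view-invariant targets. We derive both statements from a single one-line inequality. The idea is to exchange any target for one that is at least as invariant, and on which a given competing representation makes exactly the error that the eigenfunctions made on the original. The proof uses no min-max principle, does not compute either optimal value, and never divides by an eigenvalue. Disconnected chains, repeated eigenvalues and exactly invariant targets therefore need no separate treatment.

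## 1 Introduction

A contrastive learning problem is specified by a distribution $p(z)$ of examples and a distribution $p(a\mid z)$ of augmented views, over finite sets $\mathcal Z$ and $\mathcal A$. Two views drawn independently from one example form a *positive pair*, with law

$$p_+(a_1,a_2)=\sum_z p(z)\,p(a_1\mid z)\,p(a_2\mid z).$$

Both marginals of $p_+$ equal the law $p(a)$ of a single view. We discard views of probability zero and write $N=|\mathcal A|$.

A representation is chosen before the downstream task is known, so it has to serve many target functions. Johnson et al. (2023) consider all targets that change little across positive pairs.

**Assumption 1.1 (Approximate view-invariance).** *For a given $\varepsilon\in[0,\infty)$, the target $g:\mathcal A\to\mathbb R$ belongs to*

$$S_\varepsilon=\{g: D(g)\le\varepsilon\},\qquad\text{where}\quad D(g)=\mathbb E_{p_+}\big[(g(a_1)-g(a_2))^2\big].$$

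We call $D(g)$ the *discrepancy* of $g$. Their main result (Theorem 4.1 of their paper) says that the top $d$ eigenfunctions of the positive-pair Markov chain solve two problems at once. They minimize the largest discrepancy of a unit-norm linear predictor, and they minimize the worst-case approximation error over $S_\varepsilon$.

Our contribution is a simpler proof of this theorem in its full generality. We first state an inequality that compares the discrepancies of two functions. We then obtain the two halves of the theorem by applying it at the indices $d$ and $d+1$. The complete argument is Appendix A. Beyond elementary linear algebra it needs only the spectral theorem, which is already required to define the eigenfunctions.

## 2 Residuals Let Us Compare Discrepancies

Give the functions on $\mathcal A$ the inner product $\langle g,h\rangle=\mathbb E_{p(a)}[g(a)h(a)]$. For a subspace $\mathcal F$, let $\operatorname{dist}(g,\mathcal F)=\min_{\hat g\in\mathcal F}\|g-\hat g\|$ be the norm of the least-squares residual. The positive-pair Markov chain acts on functions by

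$$(Pg)(a)=\mathbb E_{p_+}[g(a_2)\mid a_1=a].$$

Fix any orthonormal basis $f_1,\dots,f_N$ of eigenfunctions of $P$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$, and set

$$V_k=\operatorname{span}(f_1,\dots,f_k),\qquad V_0=\{0\}.$$

When must one function be at least as invariant as another? A function in $V_k$ uses only modes that vary no faster than $f_k$. The residual of a function after projection onto $V_{k-1}$ uses only modes that vary no slower. It is therefore enough that the first function and the residual of the second have the same size.

**Proposition 2.1.** *Let $1\le k\le N$. If $u\in V_k$ and $\|u\|=\operatorname{dist}(v,V_{k-1})$, then $D(u)\le D(v)$.*

The proof is in Appendix A.2.

## 3 The Same Comparison Solves Both Minimax Problems

The linear predictors built on $d$ linearly independent features form a $d$-dimensional subspace $\mathcal F$. For the eigenfunction representation $a\mapsto[f_1(a),\dots,f_d(a)]$, this subspace is $V_d$. The two criteria are

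$$\operatorname{Disc}(\mathcal F)=\max_{g\in\mathcal F,\ \|g\|=1}D(g),\qquad \operatorname{Err}_\varepsilon(\mathcal F)=\sup_{g\in S_\varepsilon}\operatorname{dist}(g,\mathcal F)^2.$$

We write a supremum in the second because it can be infinite.

**Theorem 3.1 (Johnson et al., 2023, Theorem 4.1).** *For every $1\le d\le N$, every $\varepsilon\ge0$ and every $d$-dimensional subspace $\mathcal F$,*

$$\operatorname{Disc}(V_d)\le\operatorname{Disc}(\mathcal F)\qquad\text{and}\qquad\operatorname{Err}_\varepsilon(V_d)\le\operatorname{Err}_\varepsilon(\mathcal F).$$

The dimension of $\mathcal F$ lies between those of $V_{d-1}$ and $V_{d+1}$. So $\mathcal F$ contains a direction orthogonal to $V_{d-1}$, which supplies a predictor with large discrepancy. Likewise $V_{d+1}$ contains a direction orthogonal to $\mathcal F$, which supplies a target that $\mathcal F$ misses entirely. Appendix A.3 gives the proof.

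The theorem says that $V_d$ is *a* minimizer of each criterion. The original statement is written as an equality with an argmin, and it must be read in this way. Appendix B.2 shows that another subspace can minimize both criteria, even when all eigenvalues are distinct.

The optimal values, which Johnson et al. compute during their proof, can be read off afterwards. The exchange also applies unchanged to other classes of targets.

**Proposition 3.2.** *Let $1\le d<N$.*

*(a) We have $\operatorname{Disc}(V_d)=2(1-\lambda_d)$. The error $\operatorname{Err}_\varepsilon(V_d)$ equals $\varepsilon/(2(1-\lambda_{d+1}))$ if $\lambda_{d+1}<1$, and is infinite otherwise.*

*(b) Let $S$ be a nonempty set of functions such that $v\in S$, $\|u\|\le\|v\|$ and $D(u)\le D(v)$ together imply $u\in S$. Then $V_d$ minimizes $\sup_{g\in S}\operatorname{dist}(g,\mathcal F)^2$ over $d$-dimensional subspaces $\mathcal F$.*

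For instance, part (b) covers targets that satisfy Assumption 1.1 together with a bound on $\mathbb E[g(a)^2]$. Both parts are proved in Appendix B.1.

## 4 Related Work

Theorem 3.1 and the expansion of $D$ in the eigenbasis, which we rederive, appear in Johnson et al. (2023). Their work builds on the spectral analysis of HaoChen et al. (2021). They prove the theorem by solving two adversarial games, using the square root of a pseudoinverse of the Laplacian, a case analysis on its null space, several similarity transformations, and a cited inequality for the eigenvalues of a matrix product. Zhai et al. (2024; 2025) prove related optimality results for target classes defined by a constraint relative to the norm. We do not address those classes.

In substance, both halves of the theorem are classical. The first is a form of the min-max principle (Poincaré, 1890; Fischer, 1905). The second is the problem of the width of an ellipsoid (Kolmogorov, 1936; Pinkus, 1985, Chapter IV), here with some infinite axes. Aflalo et al. (2015) and Floater et al. (2021) derive versions of the second from the min-max principle, and Aflalo et al. also give a direct proof by contradiction.

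The shortest earlier route that we know is the textbook proof of these two classical results. Our ingredients come from it: the bounds on Rayleigh quotients, and the dimension count that finds a vector orthogonal to a smaller subspace. That route identifies each optimal value by proving an upper and a lower bound, which makes four statements in all. The two for the approximation error involve division by $1-\lambda_{d+1}$. This quantity vanishes whenever the chain has more than $d$ communicating classes, so that case needs its own argument.

What we change is the scaling of the hard target. The textbook proof scales it to the boundary of $S_\varepsilon$, whereas we scale it to match the residual of a given target. The four statements then reduce to one comparison used twice, and the optimal values, the division and the degenerate case all drop out. This saving is naturally smaller than the saving over the original proof. We have not found this arrangement in earlier work.

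It is known that optimal subspaces for ellipsoids need not be unique (Karlovitz, 1976; Floater et al., 2021). Our example realizes this phenomenon with a positive-pair chain, for both criteria at once. For the Dirichlet Laplacian, Brezis and Gómez-Castro (2017) show that an orthonormal basis which is optimal for every $d$ must consist of eigenfunctions.

## 5 Discussion

Both optimality properties of the eigenfunction representation follow from one comparison between a function and a residual. The proof also gives a concrete reason why no other representation does better. Each competitor is blind to some combination of the first $d+1$ eigenfunctions. Multiples of that one function reproduce every error that the eigenfunctions make, without any increase in discrepancy.

Like the original theorem, ours concerns exact population eigenfunctions and linear prediction. It does not say how accurately a trained model recovers those eigenfunctions.

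# Appendix

## A Proof of minimax optimality

### A.1 Notation

The expression $\langle g,Ph\rangle=\mathbb E_{p_+}[g(a_1)h(a_2)]$ is symmetric in $g$ and $h$, so $P$ is self-adjoint. By the spectral theorem, a self-adjoint operator on a finite-dimensional real inner product space has an orthonormal eigenbasis. Thus the $f_i$ exist.

Put $\mu_i=2(1-\lambda_i)$. Expanding the square in the definition of $D$ gives

$$D(g)=2\|g\|^2-2\langle g,Pg\rangle=\sum_{i=1}^N\mu_i\langle g,f_i\rangle^2.\tag{1}$$

The weights $\mu_i$ are nondecreasing, and they are nonnegative because $\mu_i=D(f_i)$.

### A.2 The comparison

**Proposition 2.1.** *Let $1\le k\le N$. If $u\in V_k$ and $\|u\|=\operatorname{dist}(v,V_{k-1})$, then $D(u)\le D(v)$.*

*Proof.* By Equation 1,

$$D(u)\le\mu_k\|u\|^2=\mu_k\sum_{i\ge k}\langle v,f_i\rangle^2\le D(v).\qquad\square$$

### A.3 The two minimax problems

**Theorem 3.1.** *For every $1\le d\le N$, every $\varepsilon\ge0$ and every $d$-dimensional subspace $\mathcal F$,*

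$$\operatorname{Disc}(V_d)\le\operatorname{Disc}(\mathcal F)\qquad\text{and}\qquad\operatorname{Err}_\varepsilon(V_d)\le\operatorname{Err}_\varepsilon(\mathcal F).$$

*Proof.* Assume $d<N$, since otherwise $\mathcal F=V_d$. A system of $k-1$ homogeneous linear equations in $k$ unknowns has a nonzero solution. Hence a $k$-dimensional subspace contains a vector of any prescribed norm orthogonal to a given $(k-1)$-dimensional subspace.

*Invariance.* Given a unit vector $u\in V_d$, choose a unit vector $v\in\mathcal F$ orthogonal to $V_{d-1}$. Then $\|u\|=1=\operatorname{dist}(v,V_{d-1})$, so Proposition 2.1 gives

$$D(u)\le D(v)\le\operatorname{Disc}(\mathcal F).$$

*Approximation.* Given $v\in S_\varepsilon$, choose $u\in V_{d+1}$ orthogonal to $\mathcal F$ with $\|u\|=\operatorname{dist}(v,V_d)$. Proposition 2.1 gives $u\in S_\varepsilon$, so

$$\operatorname{dist}(v,V_d)^2=\|u\|^2=\operatorname{dist}(u,\mathcal F)^2\le\operatorname{Err}_\varepsilon(\mathcal F).\qquad\square$$

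## B Further properties of the eigenfunction representation

The proof of Theorem 3.1 does not depend on this appendix.

### B.1 Optimal values and other target classes

*Proof of Proposition 3.2.* (a) By Equation 1, every unit vector in $V_d$ has discrepancy at most $\mu_d$, with equality at $f_d$.

For the error, apply the approximation step of Appendix A.3 with $\mathcal F=V_d$. It replaces each target in $S_\varepsilon$ by a multiple $tf_{d+1}\in S_\varepsilon$ with the same error. Hence

$$\operatorname{Err}_\varepsilon(V_d)=\sup\{t^2:\mu_{d+1}t^2\le\varepsilon\},$$

which is the stated value.

(b) Given $v\in S$, the function $u$ chosen in the approximation step satisfies $D(u)\le D(v)$ and $\|u\|=\operatorname{dist}(v,V_d)\le\|v\|$. So $u\in S$, and $\operatorname{dist}(u,\mathcal F)=\operatorname{dist}(v,V_d)$ as before. $\square$

### B.2 The minimizer need not be unique

Let $z$ be uniform on $\{-1,1\}^3$. Obtain a view $(x_1,x_2,x_3)$ by flipping coordinate $j$ independently with probability $(1-\sqrt{\rho_j})/2$, where $(\rho_1,\rho_2,\rho_3)=(\tfrac12,\tfrac13,\tfrac14)$.

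The monomials $\prod_{j\in J}x_j$, for $J\subseteq\{1,2,3\}$, form an orthonormal eigenbasis of $P$ with eigenvalues $\prod_{j\in J}\rho_j$. These are the distinct numbers

$$1,\ \tfrac12,\ \tfrac13,\ \tfrac14,\ \tfrac16,\ \tfrac18,\ \tfrac1{12},\ \tfrac1{24},$$

so $(\mu_1,\dots,\mu_5)=(0,1,\tfrac43,\tfrac32,\tfrac53)$. Take $d=3$ and

$$\mathcal F=\operatorname{span}\big(f_1,\ f_3,\ (3f_2+f_5)/\sqrt{10}\big)\ne V_3.$$

In this orthonormal basis of $\mathcal F$, the form $D$ is diagonal with entries $0,\tfrac43,\tfrac{16}{15}$. Thus $\operatorname{Disc}(\mathcal F)=\tfrac43=\operatorname{Disc}(V_3)$.

For $g=\sum_ic_if_i$ we have

$$\operatorname{dist}(g,\mathcal F)^2=\tfrac1{10}(c_2-3c_5)^2+c_4^2+c_6^2+c_7^2+c_8^2.$$

By Cauchy–Schwarz, the first term is at most $\tfrac{16}{25}(c_2^2+\tfrac53c_5^2)$. Since $\tfrac{16}{25}<\tfrac23$ and $\mu_i\ge\tfrac32$ for $i\ge4$, the whole expression is at most $\tfrac23D(g)$. Hence $\operatorname{Err}_\varepsilon(\mathcal F)\le\tfrac23\varepsilon=\operatorname{Err}_\varepsilon(V_3)$, and $\mathcal F$ minimizes both criteria.

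### B.3 Relationship to Kernel PCA

Johnson et al. (2023, Theorem 3.2) obtain $V_d$ from uncentered Kernel PCA. For completeness, we give their singular value argument in our notation.

Let $\phi$ be a finite-dimensional feature map for the positive-pair kernel, so that

$$\phi(a_1)^\top\phi(a_2)=\frac{p_+(a_1,a_2)}{p(a_1)p(a_2)}.$$

Expand $\phi(a)=\sum_if_i(a)m_i$, where $m_i=\mathbb E[f_i(a)\phi(a)]$. Then

$$m_i^\top m_j=\langle f_i,Pf_j\rangle=\lambda_i\delta_{ij},\qquad\mathbb E[\phi(a)\phi(a)^\top]=\sum_im_im_i^\top.$$

The principal directions of positive variance can therefore be taken to be $m_i/\sqrt{\lambda_i}$. They have variances $\lambda_i$ and projection functions $\sqrt{\lambda_i}\,f_i$. When $\lambda_d>0$, the first $d$ projection functions span $V_d$, so Theorem 3.1 applies to the Kernel PCA representation.
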